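# A SHARP LIPSCHITZ THRESHOLD FOR THE MULTIPLIER RULE IN BANACH SPACE, WITH APPLICATION TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Varaiya [1] obtained a multiplier rule for maximizing $f(x)$ subject to $g(x)\in C$ and $x\in A$, where $C$ is a closed convex cone in a Banach space $Y$. When $Y$ is finite dimensional, $g$ need only be continuous, and differentiable at the solution $\underline x$. Otherwise $g$ is required to be continuously Fréchet-differentiable. We ask how far this requirement can be relaxed. Our measure is the Lipschitz modulus $L$ of $g-g'(\underline x)$ at $\underline x$, which is zero under continuous differentiability.

Later work follows the same two lines. Differentiability at one point suffices for finitely many continuous constraints [2, 3] and for cones with interior [4]. For general cones, Robinson [5] and Zowe and Kurcyusz [6] proved the rule under a surjectivity condition, without the closedness conditions of [1]. Milyutin's theorem [7] allows $L>0$: if $g(\underline x)=0$ and the linearized constraint has regularity constant at most 1, then every $L<1$ is admissible. This is the best general bound known to us, and it is optimal for the preservation of metric regularity [8, 9].

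We show that the multiplier rule can survive beyond this bound, and by how much. Keep the normalization just described, and let $g$ be Fréchet-differentiable at the solution. Let $\kappa(C)$ be the largest number such that $L<\kappa(C)$ guarantees the rule in all problems with the cone $C$.

- For the positive cone of an infinite dimensional $L^p$ space, $\kappa=2$ if $p=1$, and $\kappa=1$ if $1<p<\infty$.
- No cone in any Banach space has a finite threshold larger than 2. The possible values of $\kappa$ are exactly $[1,2]\cup\{\infty\}$.
- Adjoining one scalar equality constraint, with the sum norm, lowers every finite threshold to 1.

For problems posed in Hilbert spaces, or in $\ell_p$ spaces with $1<p<\infty$, we also find the exact threshold of each regular linearized constraint that has a nonzero solution.

## 2. NOTATIONS, DEFINITIONS, AND PRELIMINARY RESULTS

$X$ and $Y$ are real Banach spaces, and $K\subset X$ and $C\subset Y$ are closed convex cones. We write $C^+$ for the set of continuous linear functionals that are nonnegative on $C$. All problems are local: functions need only be defined near $\underline x$, and a solution is a local maximum.

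**Def. 2.1.** As in [1], $g$ is *differentiable* at $\underline x$ if there is a continuous linear map $G=g'(\underline x)$ such that, for every $z$,
$$\big(g(\underline x+tw)-g(\underline x)\big)/t\to Gz\quad\text{as } t\to0+,\ w\to z.$$
It is *Fréchet-differentiable* there if $g(\underline x+x)-g(\underline x)-Gx=o(|x|)$. The *Lipschitz modulus* of a map $r$ is
$$\operatorname{lip}(r;\underline x)=\limsup_{x,x'\to\underline x,\ x\ne x'}\frac{|r(x)-r(x')|}{|x-x'|}.$$

**Def. 2.2.** The cone $K$ is *locally in $A$ at $\underline x$* if $\underline x+k\in A$ for all small $k\in K$. Let $\underline x$ solve

(2.1) $\qquad$ Maximize $f(x)$, subject to $g(x)\in C$ and $x\in A$.

*Multipliers* are a number $\mu\ge0$ and a functional $y^*\in C^+$, not both zero, such that

(2.2) $\qquad \mu\langle f'(\underline x),k\rangle+\langle y^*,Gk\rangle\le0\quad\forall k\in K,\qquad \langle y^*,g(\underline x)\rangle=0.$

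**Def. 2.3.** We call $(X,K,G,C)$ a *linear part*. Put
$$D=\{(x^*,y^*)\in K^+\times C^+ : |x^*+G^*y^*|\le1\},$$
and define three constants in $[0,\infty]$:
$$\sigma=\sup_D|y^*|,\qquad \omega=\inf_W\ \sup_{D\cap W}|y^*|,$$
$$\rho=\inf_{c\in C,\ e^*\in Y^*}\ \sup\{|y^*-e^*| : (x^*,y^*)\in D,\ \langle y^*,c\rangle\le1\}.$$
Here $W$ runs over the weak* neighborhoods of 0 in $X^*\times Y^*$.

The number $\sigma$ is the usual regularity constant, written in dual form. The number $\omega$ disregards finitely many directions. The number $\rho$ is a Chebyshev radius: the ball enclosing the functionals need not be centered at 0. Clearly $\omega\le\sigma$ and $\rho\le\sigma$.

**Def. 2.4.a.** Given a linear part, consider the maps $g$ that are Fréchet-differentiable at 0, with $g(0)=0$ and $g'(0)=G$. Such a map is a *counterexample* if, for $A=K$ and some $f\in X^*$, the point 0 solves (2.1) and has no multipliers. The *threshold* $\tau$ of the linear part is the infimum of $\operatorname{lip}(g-G;0)$ over all counterexamples, with $\inf\emptyset=\infty$.

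**b.** The *threshold of the cone*, $\kappa(C)$, is the infimum of $\tau$ over all $X,K,G$ for which $\sigma\le1$.

**Def. 2.5.** $C$ is of *finite type* if $C+F=Y$ for some finite dimensional subspace $F$. These are the compactly epi-Lipschitzian cones; see [10].

**Fact 2.1.**

a. If $y_0\in C$ and $G(K)-C+\mathbb Ry_0=Y$, then $\omega$ and $\rho$ are finite.

b. If $C$ is of finite type, then $\omega=0$.

c. If $C$ is the positive cone of an $L^1$ space, then $\rho\le\sigma/2$.

*Proof.* a. Let $(x^*,y^*)\in D$ and $\langle y^*,y_0\rangle\le1$. If $y=Gk-c+\lambda y_0$, then $\langle y^*,y\rangle\le|k|+|\lambda|$. Apply the uniform boundedness principle.

b. Let $y_1,\dots,y_N$ span $F$. The set $\{y^*\in C^+ : |\langle y^*,y_i\rangle|\le1\ \forall i\}$ is bounded below at each point of $C+F=Y$. Hence it is bounded in norm, say by $M$. Replacing $y_i$ by $ny_i$ gives $\omega\le M/n$.

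c. Let $\sigma<\infty$ and $(x^*,y^*)\in D$. Then
$$\langle y^*,y\rangle-\tfrac\sigma2\textstyle\int y\le\sigma|y^+|-\tfrac\sigma2\int y=\tfrac\sigma2|y|.$$
Take $e^*=\frac\sigma2\int$. Q.E.D.

All our counterexamples come from the following observation.

**Fact 2.2.** Suppose that $G(K)-C=Y$, and that $Gz\in C$ for some nonzero $z\in K$. Let $g(0)=0$ and $g'(0)=G$. If 0 is an isolated point of $K\cap g^{-1}(C)$, then 0 solves (2.1) with $A=K$ and some $f\in X^*$, and has no multipliers.

*Proof.* Choose $f$ with $\langle f,z\rangle>0$. Putting $k=z$ in (2.2) gives $\mu=0$. Then $y^*\le0$ on $G(K)-C=Y$, so $y^*=0$. Q.E.D.

For $\Lambda>1$, let $\chi$ be the continuous function that equals 1 on $[0,1]$, equals 0 on $[\Lambda,\infty)$, and is affine in between. It satisfies

(2.3) $\qquad \chi(t)+t|\chi'(t)|\le\Lambda/(\Lambda-1).$

## 3. STATEMENT OF THE MAIN THEOREMS AND COMMENTS

**Theorem 3.1.** Let $\underline x$ solve (2.1), and let $K$ be locally in $A$ at $\underline x$. Let $f$ and $g$ be differentiable at $\underline x$, put $G=g'(\underline x)$, and let $L=\operatorname{lip}(g-G;\underline x)$ be finite. Suppose that I or II holds.

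I. $\omega<\infty$ and $L\omega<1$.

II. $g$ is Fréchet-differentiable at $\underline x$, $\rho<\infty$, and $L\rho<1$.

Then multipliers exist. If $G(K)-C+\mathbb Rg(\underline x)=Y$, one can take $\mu=1$.

**Theorem 3.2.** Let $C$ be a closed convex cone in a Banach space $Y$.

a. If $C$ is of finite type, then $\kappa(C)=\infty$. Otherwise $1\le\kappa(C)\le2$, and some linear part with $K=X$ and $\sigma=1$ has a counterexample with $L\le2$.

b. Let $1\le\beta\le2$, and let $Y$ be an infinite dimensional $L^1$ space with the equivalent norm
$$|y|=\tfrac\beta2\|y\|_1+\big(1-\tfrac\beta2\big)\big|\textstyle\int y\big|.$$
Its positive cone has $\kappa(C)=\beta$. There is a counterexample with $K=X=Y$, $G=I$ and $L=\beta$. The usual norm is the case $\beta=2$.

c. The positive cone of an infinite dimensional $L^p$ space, $1<p<\infty$, has $\kappa(C)=1$. Already $\tau=1$ for $K=X=Y$ and $G=I$.

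d. If $C$ is not of finite type, then the cone $\{0\}\times C$ in $\mathbb R\times Y$, normed by $|a|+|y|$, has threshold 1.

**Theorem 3.3.** Let $X=\ell_p(\Gamma)$ and $Y=\ell_p(\Gamma')$, where $1<p<\infty$. In particular, $X$ and $Y$ may be any Hilbert spaces. Suppose that $G(K)-C=Y$, and that $Gz\in C$ for some nonzero $z\in K$. Then $\tau=1/\omega$. This remains true if counterexamples are required to be continuously Fréchet-differentiable away from 0.

**Comments.**

1. Theorem 3.1 has no closedness conditions. By Fact 2.1.a it includes the rule of [5, 6] for a cone $K$ that is locally in $A$. It does not include the non-Lipschitz maps or the approximating cones that [1] allows when $Y$ is finite dimensional.

2. By Fact 2.1.c, for a Fréchet-differentiable constraint $g(x)\ge0$ in $L^1$ the classical condition $L\sigma<1$ can be replaced by $L\sigma<2$, whatever $X$, $K$ and $G$ may be.

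   Metric regularity can fail in this range. Take $X=Y=L^1$, nonzero $x_n\to0$, and $\delta_n=o(|x_n|)$ such that the balls $|x-x_n|\le\Lambda\delta_n$ are disjoint. Put $g(x)=x-\chi(|x-x_n|/\delta_n)(x-x_n)$ on these balls and $g(x)=x$ elsewhere. By (2.3), $L\le\Lambda/(\Lambda-1)$, yet $g$ is constant near each $x_n$.

3. Conditions I and II cannot be merged by using the Chebyshev radius of the functionals in $D\cap W$. For the cone $\{0\}\times L^1_+$ and $\sigma\le1$, the infimum of these radii is at most $1/2$, but the threshold is 1 by Theorem 3.2.d. Scalar *inequality* constraints do no such harm, because the vector $c$ in the definition of $\rho$ removes them.

4. Fréchet-differentiability is needed in II. On $\ell_1$, with its positive cone, put $g(0)=0$ and, for small $x\ne0$,
$$g(x)_n=x_n-\phi\big(\log\log(1/|x|)-n\big)\,(x_n+|x|^2),\qquad \phi(t)=\min\{1,(2-2|t|)^+\}.$$
At most two coordinates are altered, and their indices tend to infinity as $x\to0$. The local Lipschitz constant of $g-I$ is at most $1+O(1/\log(1/|x|))$. Hence $g$ is differentiable at 0, with $G=I$ and $L\le1$. Some coordinate of $g(x)$ equals $-|x|^2$, so Fact 2.2 applies.

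5. The proof under I combines a contraction argument with Brouwer's theorem, in the manner of Krasnosel'skii [11]. The proof under II controls a noncontracting iteration by a bounded potential, an idea found in Caristi's theorem [12]. Finite codimensionality is a familiar means of obtaining nonzero multipliers; see [13].

   The closest precedents for the examples are the fixed point free Lipschitz maps of Lin and Sternfeld [14], and the truncations used to retract balls onto spheres [15]. The norm in Theorem 3.2.b with $\beta=1$ is of Bynum's type [16].

6. We have no formula for $\kappa(C)$ valid for every cone. Also, the example in Theorem 3.2.a uses a specially chosen $X$. The bound 2 is not asserted for each individual linear part.

## 4. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 3.1

We may assume that $\underline x=0$. Replace the two constraints by the single constraint $(x,g(x))\in K\times C$. The point 0 is still a solution, and multipliers for the new problem give multipliers for the old one. We therefore rename the data, assume $K=X$, and write
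$$g(x)=y_0+Gx+r(x),\qquad y_0=g(0)\in C.$$

The added component has zero remainder. Hence either hypothesis provides vectors $y_1,\dots,y_N$, a functional $e^*$, and a number $q\in[0,1)$ with the following properties. The set
$$D_0=\{y^*\in C^+ : |G^*y^*|\le1,\ |\langle y^*,y_i\rangle|\le1\ \forall i\ge1\}$$
is bounded, say by $M>0$, and for $x,x'$ near 0,

(4.1) $\qquad \langle y^*-e^*,\,r(x)-r(x')\rangle\le q|x-x'|\quad\forall y^*\in D_0.$

Under I we have $e^*=0$. Under II we have $N=1$ and $y_1\in C$.

**Case 1.** Some nonzero $y^*\in C^+$ satisfies $G^*y^*=0$ and $\langle y^*,y_0\rangle=0$. Then (2.2) holds with $\mu=0$. This case is excluded by the surjectivity condition in the last sentence of the theorem.

**Case 2.** There is no such $y^*$.

*1. The linearized constraint is regular.* By homogeneity, every $y^*\in C^+$ satisfies
$$|y^*|\le M\max\{|G^*y^*|,\ |\langle y^*,y_1\rangle|,\dots,|\langle y^*,y_N\rangle|\}.$$
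Suppose that the set $\{y^*\in C^+ : |G^*y^*|\le1,\ |\langle y^*,y_0\rangle|\le1\}$ contains a sequence whose norms tend to infinity. Normalize the sequence and take a weak* cluster point. By the last inequality this point is nonzero, and it puts us in Case 1. So the set is bounded.

Apply Lemma A.1 of the Appendix to $B(x,\lambda)=Gx+\lambda y_0$, with the norm $|x|+|\lambda|$ and a constant remainder. We obtain $M_1$ such that

(4.2) $\qquad$ for each $y\in Y$ there is $x$ with $y+Gx\in C+\mathbb Ry_0$ and $|x|\le M_1|y|$.

*2. Linearized directions are tangent.* Let $Gz\in C+\mathbb Ry_0$. We show that $z$ is a limit of vectors $x/t$ with $g(x)\in C$ and $t\to0+$.

Give $X\times\mathbb R^N$ the norm $|x|+\sum|a_i|$, and put $B(x,a)=Gx+\sum a_iy_i$. The set of functionals associated with $B$ in Lemma A.1 is $D_0$. By (4.2), choose $\xi_i^\pm$ with $\pm y_i+G\xi_i^\pm\in C+\mathbb Ry_0$. Fix $\delta>0$. For $b$ in the unit ball $\Sigma$ of $\ell_1^N$, put
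$$\xi(b)=\sum_i(b_i^+\xi_i^++b_i^-\xi_i^-),\qquad w(b)=t\big(z+\delta\xi(b),\ \delta b\big).$$

The vector $Bw(b)$ is an element of $C$ plus $O(t)y_0$. Hence $y_0+Bw(b)\in C$ for small $t$. Also $r(t(z+\delta\xi(b)))=o(t)$ uniformly in $b$, because $\xi(\Sigma)$ is compact. Finally, the oscillation of $\langle e^*,r\rangle$ on a ball of radius $O(t)$ about 0 is $o(t)$. This is trivial under I, and follows from Fréchet-differentiability under II.

Lemma A.1 therefore applies on such a ball, with remainder $y_0+r(x)$ and with $\eta=o(t)$. For small $t$ it gives points $(x(b),a(b))$ such that

(4.3) $\qquad |(x(b),a(b))-w(b)|<\delta t,\qquad g(x(b))+\sum_i a_i(b)y_i\in C.$

Under I these points depend continuously on $b$. The map $b\mapsto b-a(b)/(\delta t)$ sends $\Sigma$ into itself, so it has a fixed point by Brouwer's theorem. There $a(b)=0$, and hence $g(x(b))\in C$.

Under II take $b=-1$. Then $a(b)<0$. Since $y_1\in C$, (4.3) again gives $g(x(b))\in C$.

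In both cases $|x(b)/t-z|\le\delta(1+\max_\Sigma|\xi|)$. As $\delta$ is arbitrary, the assertion follows.

*3. The multiplier.* By step 2, optimality and Def. 2.1,

(4.4) $\qquad \langle f'(0),z\rangle\le0\quad$ whenever $Gz\in C+\mathbb Ry_0$.

Define
$$v(y)=\inf\{-\langle f'(0),x\rangle : y+Gx\in C+\mathbb Ry_0\}.$$
By (4.2), $v(y)\le M_1|f'(0)||y|$. Adding an admissible $x$ for $y$ to a fixed admissible $x$ for $-y$, and using (4.4), shows that $v(y)>-\infty$. Thus $v$ is a finite sublinear function.

The Hahn–Banach theorem gives $y^*\in Y^*$ with $-y^*\le v$. Taking $y=c+\lambda y_0-Gx$, we obtain
$$\langle f'(0),x\rangle+\langle y^*,Gx\rangle\le\langle y^*,c\rangle+\lambda\langle y^*,y_0\rangle$$
for all $x\in X$, $c\in C$ and $\lambda\in\mathbb R$. Hence $y^*\in C^+$, and (2.2) holds with $\mu=1$. Q.E.D.

### B. Proof of Theorem 3.2

Theorem 3.1 and $\omega\le\sigma$ give $\kappa\ge1$ for every cone. With Fact 2.1.b they give $\kappa=\infty$ for cones of finite type. Each map constructed below has a remainder of quadratic order at 0, so it is Fréchet-differentiable there.

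**Proof of a.** Let $C$ not be of finite type. Let $\Gamma$ be the unit sphere of $Y$, and put
$$K=X=\ell_1(\Gamma),\qquad Gx=\sum_\gamma x_\gamma\gamma.$$
The map $G$ is onto, has a nonzero kernel, and satisfies $|G^*y^*|=|y^*|$. Thus $\sigma=1$.

Take the truncations $T_\nu$ of Lemma A.2 and the map $V$ of Lemma A.3. For $m=|x|<1$ define
$$h(x)=x-T_{m-m^2}(x),\qquad g(x)=Gh(x)+m^2V(h(x)).$$
For $x\ne0$ the vector $h(x)$ has finite support, so $g(x)\notin C$.

By Lemma A.2, the map $x\mapsto T_{m-m^2}(x)$ is 2-Lipschitz and its value has norm $m^2$. The term $m^2V(h(x))$ has modulus 0 at the origin. Hence $L\le2$, and Fact 2.2 applies.

**Proof of b.** Let $\sigma\le1$ and $(x^*,y^*)\in D$. The new norm agrees with $\|\cdot\|_1$ on $C$, so
$$\langle y^*,y\rangle-\tfrac12\textstyle\int y\le\|y^+\|_1-\tfrac12\int y=\tfrac12\|y\|_1\le|y|/\beta.$$
Thus $\rho\le1/\beta$, and Theorem 3.1 gives $\kappa\ge\beta$.

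For the converse put $P(y)=\max\{\|y^+\|_1,\|y^-\|_1\}$. Since $|y|=P(y)+(\beta-1)\min\{\|y^+\|_1,\|y^-\|_1\}$, we have

(4.5) $\qquad P(y)\le|y|\le\beta P(y).$

Choose disjoint sets $E_1,E_2,\dots$ of finite positive measures $|E_n|$. Define
$$\Phi y=\Big(\int_{E_n}y\Big)_n\in\ell_1,\qquad Ua=\sum_n a_n|E_n|^{-1}1_{E_n},$$
so that $\Phi U=I$. For small $y$ put
$$a=(\Phi y)^+,\qquad m=\|a\|_1,\qquad T(y)=T_{m-m^2}(a),$$
$$g(y)=y-U\big(T(y)+|y|^2(2^{-n})_n\big).$$
If $g(y)\ge0$, then $a-T(y)\ge|y|^2(2^{-n})_n$. The left side has finite support, so $y=0$.

It remains to estimate $L$. Take two points $y,y'$, labeled so that their truncation levels satisfy $\theta\le\theta'$. Coordinatewise,
$$T(y)-T(y')=\min(a,\theta)-\min(a',\theta')\le\big(\Phi(y-y')\big)^+.$$
So the positive part of $T(y)-T(y')$ has norm at most $P(y-y')$. The coordinates of $T(y)-T(y')$ sum to $m^2-m'^2$, so its negative part has norm at most $P(y-y')+|m^2-m'^2|$. By (4.5),
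$$|UT(y)-UT(y')|\le\beta\big(|y-y'|+|m^2-m'^2|\big).$$
Hence $L\le\beta$. By Fact 2.2, $g$ is a counterexample, and the lower bound forces $L=\beta$.

**Proof of c.** With sets $E_n$ as above, put
$$\Phi y=\Big(|E_n|^{1/p-1}\int_{E_n}y\Big)_n,\qquad Ua=\sum_n a_n|E_n|^{-1/p}1_{E_n}.$$
These are positive contractions between $L^p$ and $\ell_p$, and $\Phi U=I$. Take $S$ from Lemma A.4, and put
$$g(y)=y-US(|y|^2,\Phi y),\qquad g(0)=0.$$
Then $L\le1+\varepsilon$. For $y\ne0$, the inequality $g(y)\ge0$ would give $\Phi y\ge S(|y|^2,\Phi y)$, which is impossible. Apply Fact 2.2 and let $\varepsilon\to0$.

**Proof of d.** In part a, the constant 2 has two sources: the variation of $x$, and the variation of the mass $\nu=m-m^2$. We use the new variable to switch among truncations whose masses are fixed. Keep $X$, $G$ and $V$ from part a. On $\mathbb R\times X$, with the sum norm, use the derivative $(a,x)\mapsto(a,Gx)$. Again $\sigma=1$. Write $m=|x|$.

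*1. A periodic schedule.* Fix $\Lambda>1$ and an integer $k\ge(\Lambda+1)(2\Lambda+4)$. Let $\alpha$ be the 1-periodic function that rises linearly from 0 to $k$ on $[0,1-1/k]$ and falls linearly to 0 on $[1-1/k,1]$.

For each $i=0,\dots,k$, the subset $\{|\alpha-i|<1\}$ of the circle $\mathbb R/\mathbb Z$ lies in two open arcs of length $2/k$. If these are separated by two gaps of length at least $2\Lambda/k$, keep them. Otherwise cover them by one open arc of length $(2\Lambda+4)/k$. In either case each arc is followed by a gap at least $\Lambda$ times its own length.

Pull these arcs back by $u(m)=-m^{-2}$, for small $m>0$. For each $i$ we obtain intervals $(\nu,\nu+\Delta)$, with $\Delta=O(\nu^3)$, which cover the set
$$\{m : |\alpha(u(m))-i|<1\}.$$
Since $u'$ is positive and decreasing, the enlarged intervals $(\nu,\nu+\Lambda\Delta)$ belonging to the same $i$ are disjoint.

*2. The truncations.* On each enlarged interval belonging to $i$, put
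$$H_i(x)=\chi\big((m-\nu)/\Delta\big)\,T_\nu(x),\qquad \nu\le m\le\nu+\Lambda\Delta.$$
Put $H_i(x)=0$ for all other small $x$.

We have $|T_\nu(x)|=m-\nu$, and $H_i$ vanishes on both boundary spheres of each shell. By Lemma A.2 and (2.3), $H_i$ is Lipschitz with constant $\Lambda/(\Lambda-1)$. Also $|H_i(x)|=O(m^3)$, and

(4.6) $\qquad x-H_i(x)$ has finite support whenever $|\alpha(u(m))-i|<1$.

*3. The constraint.* Let $\lambda_i(s)=(1-|s-i|)^+$ for $i=0,\dots,k$. The sum of these functions is at most 1, and equals 1 on $[0,k]$. Let $\bar a$ be the point of $[-km^2,km^2]$ nearest to $a$. For small $m>0$ put
$$h=x-\sum_{i=0}^k\lambda_i(a/m^2)H_i(x),$$
$$g_1(a,x)=a-\bar a+m^2\big(\bar a-m^2\alpha(u(m))\big),\qquad g_2(a,x)=Gh+m^2V(h).$$
Put $g=(g_1,g_2)$ and $g(a,0)=(a,0)$. The remainder is $O(m^2)$, and $g$ is continuous.

Let $m>0$. Then $g_1>0$ for $a>km^2$, and $g_1<0$ for $a<-km^2$. So $g_1=0$ forces $a/m^2=\alpha(u(m))$. By (4.6), $h$ is then a convex combination of finitely supported vectors, and therefore $g_2\notin C$. It follows that the origin is an isolated feasible point.

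*4. The modulus.* The function $\bar a$ is 1-Lipschitz in $a$, and has local Lipschitz constant $O(m)$ in $x$. The last term of $g_1$ has local Lipschitz constant $O(m)$, since $u'(m)=2m^{-3}$.

The weights $\lambda_i(a/m^2)$ vanish unless $|a|\le(k+1)m^2$. Their local Lipschitz constants are therefore $O(m^{-2})$, and they multiply vectors of norm $O(m^3)$. Hence $h$ is Lipschitz, and $m^2V(h)$ has local Lipschitz constant $O(m)$.

Altogether, increments $(\delta a,\delta x)$ change the remainder locally by at most
$$|\delta a|+\frac{\Lambda}{\Lambda-1}|\delta x|+O(m)\big(|\delta a|+|\delta x|\big).$$
Following line segments, we obtain $L\le\Lambda/(\Lambda-1)$. Apply Fact 2.2 and let $\Lambda\to\infty$. Q.E.D.

### C. Proof of Theorem 3.3

By Fact 2.1.a, $\omega$ is finite. By Theorem 3.1, $\tau\ge1/\omega$. It remains to treat $\omega>0$. Fix $0<\omega'<\omega$ and $0<\varepsilon<1/2$.

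Every weak* neighborhood of 0 contains a pair in $D$ with $|y^*|>\omega'$. Divide such a pair by $|y^*|$. We obtain $(x^*,y^*)\in K^+\times C^+$ such that
$$|y^*|=1,\qquad |\xi^*|\le1/\omega',\qquad\text{where } \xi^*=x^*+G^*y^*.$$
Both $y^*$ and $\xi^*$ can be made arbitrarily small on prescribed finite sets of coordinates.

We can therefore choose such functionals $y_n^*,\xi_n^*$ inductively, together with disjoint finite sets $\Gamma'_n\subset\Gamma'$ and disjoint finite sets $\Gamma_n\subset\Gamma$. We arrange that $y_n^*$ and $\xi_n^*$ differ by at most $\varepsilon2^{-n}$ from their restrictions to $\Gamma'_n$ and $\Gamma_n$, respectively.

Define maps into $\ell_p$ by
$$\Xi x=(\langle\xi_n^*,x\rangle)_n,\qquad \Phi y=(\langle y_n^*,y\rangle)_n.$$
Disjointness gives $|\Xi|\le1/\omega'+\varepsilon$. The map formed from the restrictions of the $y_n^*$ is within $\varepsilon$ of $\Phi$, and it has a right inverse $U_0$ of norm at most $1/(1-\varepsilon)$. Hence $U=U_0(\Phi U_0)^{-1}$ is a right inverse of $\Phi$, of norm at most $1/(1-2\varepsilon)$.

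With $S$ from Lemma A.4, put
$$g(x)=Gx-US(|x|^2,\Xi x),\qquad g(0)=0.$$
This map is continuously Fréchet-differentiable away from 0. Its remainder is $O(|x|^2)$, and
$$L\le\frac{(1+\varepsilon)(1/\omega'+\varepsilon)}{1-2\varepsilon}.$$
If $x\in K$, $x\ne0$ and $g(x)\in C$, then
$$\Xi x\ge\Phi Gx\ge S(|x|^2,\Xi x),$$
which is impossible. Apply Fact 2.2, and let $\varepsilon\to0$ and $\omega'\to\omega$. Q.E.D.

## 5. APPLICATION TO DISCRETE OPTIMAL CONTROL

Let the state $z$ and the control $u$ belong to an infinite dimensional space $L^p$, $1\le p<\infty$. For $p=1$ the state may represent a distribution of mass. The initial state is given, and we maximize a function $f$ of the states and controls subject to

(5.1) $\qquad z(k+1)=z(k)+h(z(k),u(k)),\quad 0\le k\le N-1,\qquad z(N)\ge b.$

Let $(\underline z,\underline u)$ be optimal, and let $f$ be differentiable there. Let $h$ be locally Lipschitz, and Fréchet-differentiable at the points of this process. Suppose that $\partial h/\partial u$ is the identity at the last step. Put
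$$L_0=\limsup\frac{|h(z,u)-h(z,u')-(u-u')|}{|u-u'|},$$
where $z\to\underline z(N-1)$ and $u,u'\to\underline u(N-1)$.

**Theorem 5.1.** Suppose that $p=1$ and $L_0<2$, or that $p>1$ and $L_0<1$. Then there are functionals $y^*\ge0$ and $z^*(1),\dots,z^*(N)$ such that $\langle y^*,\underline z(N)-b\rangle=0$ and
$$z^*(N)=y^*+\frac{\partial f}{\partial z(N)},$$
$$z^*(k)=z^*(k+1)+z^*(k+1)\frac{\partial h}{\partial z(k)}+\frac{\partial f}{\partial z(k)},\qquad 1\le k\le N-1,$$
$$\frac{\partial f}{\partial u(k)}+z^*(k+1)\frac{\partial h}{\partial u(k)}=0,\qquad 0\le k\le N-1.$$
Neither bound on $L_0$ can be increased.

*Proof.* Eliminate the states. Put $x=(u(0),\dots,u(N-1))$ and $g(x)=z(N)-b$, and use the norm
$$|x|=M\sum_{k<N-1}|u(k)|+|u(N-1)|.$$
The derivative $G$ is the identity on the last control. So $G$ is onto and $\sigma\le1$. When $p=1$, Fact 2.1.c gives $\rho\le1/2$.

The remainder has modulus at most $\max\{L_0,M_0/M\}$, where $M_0$ does not depend on $M$. For large $M$, Theorem 3.1 applies with $\mu=1$. Define $z^*(k)$ by the first two equations. The chain rule then turns (2.2) into the third.

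For the last assertion take $N=1$, $z(0)=b=0$ and $h(z,u)=g(u)$, where $g$ is a counterexample from Theorem 3.2.b or 3.2.c. Q.E.D.

## APPENDIX

**Lemma A.1.** Let $B:Z\to Y$ be a continuous linear map between Banach spaces. Suppose that $D_B=\{y^*\in C^+ : |B^*y^*|\le1\}$ is bounded by $M>0$. Let $\Omega\subset Z$ be closed, and let $r:\Omega\to Y$ be continuous. Suppose that $e^*\in Y^*$, $q\in[0,1)$ and $\eta>0$ satisfy

(A.1) $\qquad \langle y^*-e^*,r(w)-r(w')\rangle\le q|w-w'|,\qquad \langle e^*,r(w)-r(w')\rangle\le\eta$

for all $y^*\in D_B$ and $w,w'\in\Omega$. Put $R=5\eta/(1-q)$. Let $\Omega_0$ consist of those $w$ for which $\Omega$ contains the closed ball of radius $R$ about $w$, and
$$M\operatorname{dist}(Bw+r(w),C)\le\eta.$$
Then there is a map $\Pi:\Omega_0\to\Omega$ such that
$$|\Pi w-w|\le R,\qquad B\Pi w+r(\Pi w)\in C.$$
If $e^*=0$, then $\Pi$ can be chosen continuous.

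*Proof.* 1. Put $d(y)=\sup_{y^*\in D_B}\langle y^*,-y\rangle$. This function is continuous and sublinear, and $0\le d(y)\le M\operatorname{dist}(y,C)$. Each element of $C^+$ has a positive multiple in $D_B$, so $d(y)=0$ only if $y\in C$.

The vector $-y$ lies in the closure of $\{Bw-c : |w|\le d(y),\ c\in C\}$. Otherwise separation gives $y^*\in C^+$ with $\langle y^*,-y\rangle>d(y)|B^*y^*|$. Here $B^*y^*\ne0$, because $D_B$ is bounded. Normalizing $y^*$ then contradicts the definition of $d$.

Consequently, for $\varepsilon>0$, the conditions
$$|w|<d(y)+\varepsilon,\qquad d(y+Bw)<\varepsilon$$
define a nonempty convex set of vectors $w$ for each $y$. For fixed $w$ they are open conditions on $y$. A partition of unity gives a continuous solution $w=s_\varepsilon(y)$.

2. Let $w_0\in\Omega_0$ and $\varepsilon_k=2^{-k-1}\eta$. Define
$$y_k=Bw_k+r(w_k),\qquad d_k=d(y_k),\qquad w_{k+1}=w_k+s_{\varepsilon_k}(y_k).$$
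Suppose that $w_0,\dots,w_n\in\Omega$. For $k<n$, sublinearity and (A.1) give

(A.2) $\qquad d_{k+1}\le qd_k+2\varepsilon_k+\langle e^*,r(w_k)-r(w_{k+1})\rangle.$

The numbers $d_k$ need not decrease. However, the last terms in (A.2) telescope, and their sum is at most $\eta$. Since $d_0\le\eta$, we obtain
$$(1-q)\sum_{k=0}^n d_k\le4\eta,\qquad \sum_{k=0}^n|w_{k+1}-w_k|\le\frac{4\eta}{1-q}+\eta\le R.$$
Thus $w_{n+1}\in\Omega$, and the construction continues. The sequence converges to a point $\Pi w_0$. Since $d_k\to0$, this point has the required properties.

3. Let $e^*=0$. Then (A.2) bounds $d_k$ by a summable sequence that does not depend on $w_0$. So $\Pi$ is a uniform limit of continuous maps. Q.E.D.

**Lemma A.2.** For $x\in\ell_1(\Gamma)$ and $\nu\ge0$, let $\theta$ be the least nonnegative number with $\sum_\gamma(|x_\gamma|-\theta)^+\le\nu$. Put
$$T_\nu(x)_\gamma=\operatorname{sign}(x_\gamma)\min\{|x_\gamma|,\theta\}.$$
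Then
$$|T_\nu(x)|=(|x|-\nu)^+,\qquad |T_\nu(x)-T_{\nu'}(x')|\le|x-x'|+|\nu-\nu'|.$$
If $\nu<|x|$, then $x-T_\nu(x)$ has finite support.

*Proof.* If $\nu\ge|x|$, then $\theta=0$. If $\nu<|x|$, then $\theta>0$ and the defining sum equals $\nu$. This proves the formula for the norm and the last assertion.

For the Lipschitz estimate we adapt the argument of Crandall and Tartar [17]. Write $x''\preceq x$ if each $x''_\gamma$ lies between 0 and $x_\gamma$. In that case $|x-x''|=|x|-|x''|$. The level of $x''$ is at most that of $x$, so $T_\nu(x'')\preceq T_\nu(x)$. Hence
$$|T_\nu(x)-T_\nu(x'')|=|T_\nu(x)|-|T_\nu(x'')|\le|x-x''|.$$

For arbitrary $x,x'$, let $x''_\gamma$ be the median of $0,x_\gamma,x'_\gamma$. Then $x''\preceq x$, $x''\preceq x'$, and $|x-x'|=|x-x''|+|x'-x''|$. So $T_\nu$ is 1-Lipschitz. Finally, $T_{\nu'}(x)\preceq T_\nu(x)$ when $\nu\le\nu'$, and the formula for the norm gives the estimate in $\nu$. Q.E.D.

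**Lemma A.3.** Let $C$ not be of finite type. Let $\Gamma$ be the unit sphere of $Y$, and put $Gh=\sum h_\gamma\gamma$ for $h\in\ell_1(\Gamma)$. There is a bounded Lipschitz map $V:\ell_1(\Gamma)\to Y$ such that
$$Gh+sV(h)\notin C$$
whenever $s>0$ and $h$ has finite support.

*Proof.* For the finite sets $E\subset\Gamma$, choose vectors $v_E$ by induction on the cardinality $\#E$, so that
$$|v_E|=2^{-\#E},\qquad v_E\notin C+F_E,\qquad F_E=\operatorname{span}\big(E\cup\{v_{E'} : E'\subsetneq E\}\big).$$
This is possible because $C+F_E$ is a cone different from $Y$. Put $\psi_\emptyset=1$, and for $E\ne\emptyset$ put
$$\psi_E(h)=\min\Big\{1,\ \Big(\min_{\gamma\in E}|h_\gamma|-\sup_{\gamma\notin E}|h_\gamma|\Big)^+\Big\}.$$
Each $\psi_E$ is 2-Lipschitz. At any $h$, at most one set of each cardinality has $\psi_E(h)>0$. Hence $V(h)=\sum_E\psi_E(h)v_E$ is bounded by 2 and is 4-Lipschitz.

Let $h$ have finite support $E$. Then $\psi_E(h)>0$, and $\psi_{E'}(h)=0$ unless $E'\subset E$. Therefore $Gh+sV(h)$ belongs to $s\psi_E(h)v_E+F_E$, which does not meet $C$. Q.E.D.

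**Lemma A.4.** Let $1<p<\infty$ and $\varepsilon>0$. There are a constant $M$ and a continuously Fréchet-differentiable map $S:(0,\infty)\times\ell_p\to\ell_p$ such that
$$|S(s,a)|\le Ms,\qquad |S(s,a)-S(s',a')|\le(1+\varepsilon)|a-a'|+M|s-s'|,$$
and such that the coordinatewise inequality $a\ge S(s,a)$ never holds.

*Proof.* Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$, equals 0 on $[e^{2\Lambda},\infty)$, and satisfies $|t\psi'(t)|\le1/\Lambda$. Put
$$t_i(a)=\Big(\sum_{j\ge i}|a_j|^p\Big)^{1/p},\qquad S(s,a)_i=a_i\,\psi(t_i(a)/s)+2^{-i}s.$$
On a neighborhood of any $(s,a)$, we have $S(s,a)_i=a_i+2^{-i}s$ for all large $i$. This excludes $a\ge S(s,a)$. It also proves continuous differentiability, since each $t_i^p$ is continuously differentiable. Moreover $|S(s,a)|\le(e^{2\Lambda}+1)s$.

The derivative of $\psi$ contributes only on the finite interval of indices $J=\{i : s\le t_i\le e^{2\Lambda}s\}$. So $|\partial S/\partial s|\le e^{2\Lambda}/\Lambda+1$.

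For every index in $J$ except the last, use
$$|a_i|^p/t_i^p=1-(t_{i+1}/t_i)^p\le p\log(t_i/t_{i+1}).$$
For the last index use the bound 1. Summing gives $\sum_J|a_i|^p/t_i^p\le1+2p\Lambda$. Since each $t_i$ is 1-Lipschitz,
$$|\partial S/\partial a|\le1+\frac1\Lambda\Big(\sum_J\frac{|a_i|^p}{t_i^p}\Big)^{1/p}\le1+\frac{(1+2p\Lambda)^{1/p}}{\Lambda}.$$
Because $p>1$, this is at most $1+\varepsilon$ for large $\Lambda$. Q.E.D.
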